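# The k edge-disjoint hop-constrained T-paths problem and its polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a graph with edge costs and a set $T$ of terminals. A $T$-path joins two terminals and passes through no other. A tariff allows finitely many lengths $\ell$ for each pair $s,t$ of terminals, and sets a price $w_\ell(s,t)$ for each of them. We study the problem of finding $k$ edge-disjoint allowed $T$-paths of minimum total cost and price, where $k$ is part of the input. For one pair with hop limit 3, Bendali et al. (2010) reduced this problem to a flow problem and described its polytope. We determine how far these results extend. If no length above 3 is allowed and the prices satisfy one exchange inequality, the problem reduces to weighted matching, and its linear relaxation has half-integral optimal solutions. For every other fixed tariff, the problem is NP-hard and the relaxation needs unbounded denominators. Among the tariffs whose prices are zero, we also characterize those for which cut and trivial inequalities describe the polytope, and those for which it has extended formulations of polynomial size.

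*Keywords:* Edge-disjoint paths, Hop constraints, $T$-paths, Matching, Polytope, Half-integrality

## 1. Introduction

Given a graph $G=(V,E)$ and a set $T\subseteq V$ of *terminals*, a *$T$-path* is a path between two distinct terminals with no internal node in $T$. Its length is its number of edges. A *tariff* $w$ on $T$ assigns a price $w_\ell(s,t)=w_\ell(t,s)\in\mathbb Q\cup\{+\infty\}$ to all $s,t\in T$ and every integer $\ell\ge1$. We require that $w_\ell(s,s)=+\infty$ and that only finitely many prices be finite. A $T$-path $P$ of length $\ell$ between $s$ and $t$ has price $w(P)=w_\ell(s,t)$, and is *admissible* if this price is finite.

Given costs $c\in\mathbb Q^E$ and an integer $k\geq 1$, the *$k$ edge-disjoint hop-constrained $T$-paths problem*, kHPP$(w)$, is to choose a set $F\subseteq E$ and $k$ edge-disjoint admissible paths $P_1,\dots,P_k$ in $(V,F)$ so as to minimize $c(F)+\sum_i w(P_i)$. The integer $k$ is part of the input.

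A tariff is *flat* if all its finite prices are zero. The main example comes from *hop limits* $L(s,t)\in\mathbb Z_+$, by setting $w_\ell(s,t)=0$ for $\ell\le L(s,t)$ and $w_\ell(s,t)=+\infty$ otherwise. With a flat tariff we associate the polytope
$$\mathrm{kHPP}(G,w)=\mathrm{conv}\{x^F \mid (V,F)\text{ contains }k\text{ edge-disjoint admissible paths}\},$$
where $x^F$ is the incidence vector of $F$.

In [1], Bendali, Diarrassouba, Mahjoub and Mailfert describe this polytope for $T=\{s,t\}$ and $L(s,t)=3$. They replace each edge $uv$ between nonterminals by two arcs, and ignore the fact that these arcs share one unit of capacity. This is harmless because the paths $(s,u,v,t)$ and $(s,v,u,t)$ can be traded for $(s,u,t)$ and $(s,v,t)$. Here we ask for which systems of terminals, hop limits and prices such a trade makes the problem tractable, and whether any other system is tractable.

Call a tariff *tame* if $w_\ell\equiv+\infty$ for $\ell\ge4$ and
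$$w_3(s,t)+w_3(s',t')\ \ge\ \min\{\,w_3(s,t')+w_3(s',t),\ \ w_2(s,s')+w_2(t,t')\,\}\tag{1.1}$$
for all $s,t,s',t'\in T$, not necessarily distinct. We show that for tame tariffs the problem reduces to weighted matching, and its linear relaxation has half-integral optimal solutions. For every other fixed tariff the problem is NP-hard and the denominators are unbounded. For flat tariffs, we determine exactly when the cut description of [1] remains complete, and exactly when an extended formulation of polynomial size exists.

In network terms, the model asks for $k$ connections on disjoint links among a set of sites, where each pair of sites has its own delay requirement. The answer depends on these requirements in a way that one pair does not reveal. Two disjoint pairs with hop limit 3 give an NP-hard problem. Yet the problem is polynomial, for any number of terminals, as soon as every pair has hop limit 2 or 3, however the two limits are distributed.

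The case of one pair has received much attention. Itai et al. [2] show that a maximum family of edge-disjoint paths of length at most $L$ can be found in polynomial time for $L\le3$, and that this is NP-hard for $L\ge5$. Bley and Neto [3] prove hardness for $L=4$, and Alpert and Iglesias [4] for paths of length exactly 3. The $L$-path-cut inequalities are due to Dahl [5]. Before [1], the polytope had been described by Huygens et al. [6] for $k=2$, $L\le3$, and by Dahl et al. [7] for $L=2$. In [8], Huygens et al. treat several pairs in a different model, in which each pair needs its own paths and different pairs may share edges.

Without hop limits, the maximum number of edge-disjoint $T$-paths is given by a theorem of Mader [9]. In [10], Hirai and Pap attach a reward to each pair of terminals. They show that the problem is polynomial for truncated tree metrics and NP-hard otherwise. Hirai [11] proves that node-capacitated multiflows are half-integral for tree distances and have unbounded denominators otherwise. These classifications are the models for ours, but under hop constraints the tractable prices need not come from a tree. Belmonte et al. [12] pack node-disjoint $T$-paths of length at most 3 in polynomial time.

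One special case of our algorithmic result also follows from earlier work. If the pairs to be joined form a complete multipartite graph and all have hop limit 3, a line graph construction leads to the shortest disjoint $\mathcal S$-paths problem, which is solvable by weighted linear matroid parity [13,14]. Our reduction uses only ordinary matchings, and the polyhedral results depend on this. Inequality (1.1) resembles the exchange axiom of even delta-matroids, but that axiom does not in general give a representation by matchings [15].

Section 2 gives examples of tame tariffs and a formulation of the problem. Section 3 deals with tariffs that are not tame. Section 4 contains the reduction to matching and the main results, and Section 5 some concluding remarks.

## 2. Notations and preliminary results

### 2.1. Notations

Graphs are undirected and loopless, and parallel edges are allowed. We write $\delta(v)$ for the set of edges at $v$, and $x(F)=\sum_{e\in F}x(e)$. The nodes of $V\setminus T$, and the edges joining two of them, are called *inner*. The middle edge of a $T$-path of length 3 is inner.

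A *route* is an ordered pair $(s,t)$ with $w_3(s,t)<+\infty$. We denote by $H(w)$ the graph on $T$ whose edges are the pairs with $w_2(s,t)<+\infty$.

### 2.2. Tame tariffs

Taking $(s',t')=(t,s)$ in (1.1) gives $w_2\le w_3$. So every route of a tame tariff is an edge of $H(w)$.

Inequality (1.1) holds for an arbitrary $w_3$ if $w_2(s,t)\le\min w_3$ for all $s\ne t$. It also holds if $w_2(s,t)=w_3(s,t)=-\mu(s,t)$ for $s\ne t$, where $\mu$ is a tree metric. In that case it is the four-point condition [16]. For hop limits it takes the following form, where $\Gamma(s)=\{t\mid L(s,t)=3\}$.

**Lemma 2.1.** *The tariff given by hop limits $L$ is tame if and only if $L\le3$, and $L(s,s')\ge2$ whenever $\Gamma(s)$ and $\Gamma(s')$ are nonempty and different.*

**Proof.** We may assume $L\le3$.

*Necessity.* Let, say, $t'\in\Gamma(s')\setminus\Gamma(s)$, and let $t\in\Gamma(s)$. Then (1.1) forces $w_2(s,s')=0$.

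*Sufficiency.* Let $(s,t)$ and $(s',t')$ be routes. If $(s,t')$ and $(s',t)$ are both routes, then (1.1) holds. Otherwise $\Gamma(s)\ne\Gamma(s')$ and $\Gamma(t)\ne\Gamma(t')$, so $w_2(s,s')=w_2(t,t')=0$. □

Two routes $(s,t)$ and $(s',t')$ are said to *clash* if
$$w_3(s,t)+w_3(s',t')<w_2(s,s')+w_2(t,t').$$
This is always the case when $s=s'$ or $t=t'$.

**Lemma 2.2.** *Let $w$ be tame. If the routes $(s,t)$ and $(s',t')$ clash, then $(s,t')$ and $(s',t)$ are routes, and*
$$w_3(s,t')+w_3(s',t)=w_3(s,t)+w_3(s',t').$$

**Proof.** By (1.1), the left-hand side is at most the right-hand side. Hence $(s,t')$ and $(s',t)$ are routes and they clash. Applying (1.1) to them gives the reverse inequality. □

### 2.3. Formulation and valid inequalities

Let $\mathcal P$ be the set of admissible paths of $G$. A vector $y\in\mathbb R_+^{\mathcal P}$ has *value* $\sum_P y(P)$, *price* $\sum_P w(P)y(P)$, and *load* $\bar y(e)=\sum_{P\ni e}y(P)$ on the edge $e$. It is a *packing* if $\bar y\le1$. The solutions of kHPP$(w)$ are the integer solutions of the linear program
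$$\min\Big\{c^{\top}x+\sum_P w(P)y(P)\ \Big|\ y\ge0,\ \ \sum_P y(P)=k,\ \ \bar y\le x\le1\Big\}.\tag{2.1}$$

Let $P_k(G,w)$ be the projection of the feasible set of (2.1) on the variables $x$, and let
$$Q(G,w)=\{a\in\mathbb R_+^E\mid a(P)\ge1\text{ for all }P\in\mathcal P\}.$$
By linear programming duality, $P_k(G,w)$ is given by
$$a^{\top}x\ge k\quad\text{for all extreme points }a\text{ of }Q(G,w),\tag{2.2}$$
$$0\le x(e)\le1\quad\text{for all }e\in E.\tag{2.3}$$
We refer to (2.3) as the *trivial inequalities*. The extreme points of $Q(G,w)$ have no component above 1. The 0–1 points of $Q(G,w)$ give the *cut inequalities*
$$x(C)\ge k\quad\text{for all }C\subseteq E\text{ meeting every admissible path},\tag{2.4}$$
which are valid for $P_k(G,w)$. For $T=\{s,t\}$ and hop limit 3, every minimal such set $C$ is an $st$-cut or a 3-path-cut [1].

## 3. Tariffs that are not tame

In this section we show that every tariff which is not tame can express a two-commodity transportation problem. Such problems are known to be hard, and even universal [17,18]. We use a direct construction of this kind, which handles integer and fractional solutions together.

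A *literal system* has variables $\xi_1,\dots,\xi_n\in[0,1]$ and constraints $\sum_{l\in C}l\le b_C$. Here $C$ is a list of *literals* $\xi_j$ or $1-\xi_j$, and $b_C\in\{0,\dots,|C|\}$. With such a system we associate a bipartite graph $G_0=(U\cup W,E_0)$, whose nodes have a red and a blue demand. Demands not specified below are zero.

1. For a variable $\xi_j$ with $n_j$ occurrences, take a cycle of length $4(n_j+1)$ whose nodes have red demand 1. Label its edges alternately $\xi_j$ and $1-\xi_j$. Choose an edge $f_j$ labelled $\xi_j$ and, for each occurrence, an *occurrence edge* labelled by the corresponding literal. Do this so that these $n_j+1$ edges form an induced matching of the cycle.
2. For a constraint $C$, take nodes $u_C\in U$ and $v_C\in W$ with blue demand $b_C$. For each occurrence edge $uv$ of $C$, with $u\in U$, give $u$ and $v$ blue demand 1 and add the edges $uv_C$ and $u_Cv$.
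3. Add isolated edges whose two ends have demand 1 in the same colour, until both colours have the same total demand $p$ on $U$. Both then have total demand $p$ on $W$.

A *colouring* is a pair $\rho,\sigma\in\mathbb R_+^{E_0}$ with $\rho+\sigma\le1$, such that $\rho(\delta(v))$ and $\sigma(\delta(v))$ are the red and blue demands of $v$, for every node $v$.

**Lemma 3.1.** *Every colouring has $\sigma(f_j)=0$ for all $j$. The vectors $(\rho(f_1),\dots,\rho(f_n))$ arising from colourings (resp. integer colourings) are exactly the solutions (resp. 0–1 solutions) of the literal system.*

**Proof.** The values on the isolated edges are forced. Elsewhere, the red demands say that $\rho$ vanishes outside the cycles and agrees on them with the labels, for some $\xi\in[0,1]^n$. A cycle edge which is not an occurrence edge has an end without blue demand, so $\sigma$ vanishes on it.

For an occurrence edge $uv$ of $C$ with label $l$, we have $\sigma(uv_C)=\sigma(u_Cv)=1-\sigma(uv)$, and this number may be chosen freely in $[l,1]$. The only remaining condition is that these numbers add up to $b_C$ over the occurrences in $C$. Since $b_C\le|C|$, this can be achieved if and only if $\sum_{l\in C}l\le b_C$. It can then be achieved with integers if $\xi$ is integral. □

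**Lemma 3.2.** *Let $w$ be a fixed tariff which is not tame, and let $k=2p$. One can construct in polynomial time a graph $G$ containing $G_0$ and a number $\theta$, equal to 0 if $w$ is flat, with the following properties.*

*(1) Every packing of value $k$ has price at least $\theta$.*

*(2) The loads on $E_0$ of the packings (resp. integer packings) of value $k$ and price $\theta$ are exactly the vectors $\rho+\sigma$, where $(\rho,\sigma)$ is a colouring (resp. an integer colouring).*

*(3) In such a packing, each path of positive weight has exactly one edge in $E_0$, and each $f_j$ lies on at most one of these paths.*

**Proof.** The nodes of $G_0$ will be inner nodes. For each unit of demand of a node $v$, we join $v$ to a terminal by a *leg* of the same colour. A leg is a path whose internal nodes, if any, are new. There are $4p$ legs and every $T$-path contains exactly two of them. So a packing of value $k$ has load 1 on every leg.

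Call a path *plain* if it consists of two legs of the same colour and one edge of $E_0$. We will choose the legs so that plain paths are admissible and (1) holds, with equality if and only if all paths of positive weight are plain.

*Case 1: $w_\ell(s,t)$ is finite for some $s,t$ and $\ell\ge4$.* Take $\ell$ as large as possible for this pair. The legs from $U$ go to $s$ and the legs from $W$ go to $t$. Red legs from $U$ and blue legs from $W$ have length 1. The other legs have length $\ell-2$.

Since $2(\ell-2)+1>\ell$, an admissible path with a blue leg at $s$ has a blue leg at $t$, and is plain. These paths use up the blue legs at $t$. The other paths of positive weight therefore have two red legs, and they are plain because their length is at most $\ell$. We take $\theta=k\,w_\ell(s,t)$.

*Case 2: no length above 3 is allowed.* Then (1.1) fails for some $s,t,s',t'$, and necessarily $s\ne s'$ and $t\ne t'$. All legs are single edges. The red and blue legs from $U$ go to $s$ and $s'$, respectively, and those from $W$ go to $t$ and $t'$.

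Consider a packing of value $k$. Let $y_U$ and $y_W$ be the total weights of its paths of length 2 through $U$ and through $W$. Each of these paths has one leg of each colour. Let $y_{rr},y_{rb},y_{br},y_{bb}$ be the total weights of its paths of length 3, indexed by the colours of their legs at $U$ and at $W$. Then
$$y_{rr}+y_{rb}+y_U=y_{bb}+y_{br}+y_U=y_{rr}+y_{br}+y_W=y_{bb}+y_{rb}+y_W=p.$$
It follows that $y_U=y_W$, $y_{rb}=y_{br}$ and $y_{rr}=y_{bb}$. With the convention $0\cdot\infty=0$, the price is
$$y_{rr}\big(w_3(s,t)+w_3(s',t')\big)+y_{rb}\big(w_3(s,t')+w_3(s',t)\big)+y_U\big(w_2(s,s')+w_2(t,t')\big).$$
As (1.1) fails, this is at least $\theta=p\,(w_3(s,t)+w_3(s',t'))$, with equality if and only if $y_{rb}=y_U=0$.

In both cases, the red and blue paths of a packing of value $k$ and price $\theta$ define a colouring. Conversely, given a colouring, spread $\rho(uv)$ evenly over the red plain paths through $uv$, and $\sigma(uv)$ over the blue ones. If the colouring is integral, we instead assign the legs at each node bijectively to the edges of the same colour at that node. This proves (2). Each end of $f_j$ has a single leg, so (3) follows. □

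**Theorem 3.1.** *Let $w$ be a fixed tariff which is not tame.*

*(1) kHPP$(w)$ is NP-hard, even for $c=0$.*

*(2) For every integer $q\ge2$, there is a feasible instance of (2.1) in which every optimal solution has a component equal to $1/q$. If $w$ is flat, the polytope $P_k(G,w)$ of this instance has an extreme point with such a component.*

**Proof.** (1) A clause of 3-SAT says that the sum of its three negated literals is at most 2. By Lemmas 3.1 and 3.2, a formula is satisfiable if and only if the corresponding instance has a solution of price at most $\theta$.

(2) Take $c=0$, variables $\xi_1,\dots,\xi_{q+1}$ and, for every $i$, the constraints
$$\sum_{j\ne i}\xi_j\le1,\qquad\sum_{j\ne i}(1-\xi_j)\le q-1.$$
The only solution is $\xi\equiv1/q$. Hence the optimum is $\theta$, and every optimal packing gives weight $1/q$ to a path through $f_1$. If $w$ is flat, all packings of value $k$ are optimal. The minimum of $x(f_1)$ over $P_k(G,w)$ is then $1/q$. □

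## 4. Tame tariffs and the description of kHPP(G, w)

We first recall some results on matchings. We then construct, for a tame tariff, a digraph which takes the place of the two arcs of [1]. Putting a copy of it on each inner edge will turn kHPP$(w)$ into a matching problem.

### 4.1. Matchings

The following facts can be found in [19]. The description in (1) is Edmonds' theorem.

**Theorem 4.1** ([19]). *In any graph, the following hold.*

*(1) The matching polytope is given by $z\ge0$, $z(\delta(v))\le1$ for all nodes $v$, and the blossom inequalities $z(E(S))\le(|S|-1)/2$ for all node sets $S$ of odd size, where $E(S)$ is the set of edges inside $S$. The blossom inequalities are redundant in a bipartite graph. A minimum cost perfect matching can be found in polynomial time.*

*(2) The sizes of two matchings that are adjacent on this polytope differ by at most one.*

*(3) For an integer vector $b$, the polytope $\{z\ge0\mid z(\delta(v))\le b(v)\text{ for all }v\}$ has half-integral extreme points.*

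By (2), the intersection of the matching polytope with a hyperplane $\sum_e z(e)=m$, for an integer $m$, is integral.

We also use two other results. A pointed rational polyhedron is integral if every integer linear function that is bounded below on it has an integer minimum (Hoffman, Edmonds and Giles, see [19]). For even $n$, every extended formulation of the perfect matching polytope of $K_n$, and hence of its matching polytope, has $2^{\Omega(n)}$ inequalities (Rothvoss [20]).

### 4.2. The digraph of a tame tariff

In Sections 4.2 and 4.3, the tariff $w$ is tame. A *rectangle* is a nonempty set of routes of the form $R=A\times B$ for which there are functions $\alpha_R$ on $A$ and $\beta_R$ on $B$ with
$$w_3(s,t)=\alpha_R(s)+\beta_R(t)\quad\text{for all }(s,t)\in R.$$
We fix one such pair of functions for each rectangle. Rectangles are partially ordered by
$$A\times B\preceq A'\times B'\quad\text{if and only if}\quad A\subseteq A'\text{ and }B\supseteq B'.$$

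Let $R_s$ be the set of routes with first terminal $s$, and $R^t$ the set of routes with second terminal $t$. These sets are rectangles when they are nonempty. In that case, for every rectangle $R$,
$$(s,t)\in R\quad\text{if and only if}\quad R_s\preceq R\preceq R^t.\tag{4.1}$$

The next lemma is the heart of the reduction. Its proof draws a line for each route and glues these lines together, much as a tree is recovered from a metric satisfying the four-point condition.

**Lemma 4.1.** *One can compute, in time polynomial in the size of $(T,w)$, a family $\mathcal R$ of rectangles such that*

*(1) any two members of $\mathcal R$ with a common route are comparable;*

*(2) any two clashing routes lie in a common member of $\mathcal R$;*

*(3) all nonempty sets $R_s$ and $R^t$ belong to $\mathcal R$.*

**Proof.** A *mark* is a pair $(s,\alpha)\in T\times\mathbb R$. Two marks $(s,\alpha)$ and $(s',\alpha')$ are *close* if $\alpha+\alpha'<w_2(s,s')$. A *point* is an ordered pair $(m,n)$ of marks $m=(s,\alpha)$, $n=(t,\beta)$ with $\alpha+\beta=w_3(s,t)$. We say that it lies over the route $(s,t)$.

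Define an infinite undirected graph on the points as follows. A *left move* joins two points $(m,n)$ and $(m',n)$ such that $m$ and $m'$ are close. A *right move* joins two points $(m,n)$ and $(m,n')$ such that $n$ and $n'$ are close.

Suppose that a left move joins $(m,n)$ to $(m',n)$, and a right move joins $(m,n)$ to $(m,n')$. Write $m=(s,\alpha)$, $m'=(s',\alpha')$, $n=(t,\beta)$ and $n'=(t',\beta')$. Then
$$w_3(s',t)+w_3(s,t')=\alpha+\alpha'+\beta+\beta'<w_2(s,s')+w_2(t,t').$$
So $(s',t)$ and $(s,t')$ clash, and Lemma 2.2 gives $w_3(s',t')=\alpha'+\beta'$. Thus $(m',n')$ is a point. It is joined to $(m',n)$ by a right move and to $(m,n')$ by a left move. Consequently, in any walk, two consecutive moves of different kinds can be interchanged without changing the ends of the walk.

Fix a point $(m,n)$. Let $M$ be the set of marks $m'$ such that $(m',n)$ can be reached from $(m,n)$ by left moves, and define $N$ in the same way with right moves. We claim that the component of $(m,n)$ is $M\times N$.

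Indeed, a walk from $(m,n)$ to $(m',n')$ can be reordered with the left moves first, or with the right moves first. Hence $m'\in M$ and $n'\in N$. Conversely, let $m'\in M$ and $n'\in N$. Walk from $(m',n)$ to $(m,n)$ by left moves, and then to $(m,n')$ by right moves. Reordered with the right moves first, this walk passes through $(m',n')$. This proves the claim.

Distinct marks of $M$ have distinct terminals, since they all form a point with $n$. The same holds for $N$. So the routes lying under a component form a rectangle. Let $\mathcal R_0$ be the family of all these rectangles.

Fix a route $(s,t)$. The members of $\mathcal R_0$ containing it are the rectangles $A(\alpha)\times B(\alpha)$, $\alpha\in\mathbb R$, given by the components of the points $((s,\alpha),(t,w_3(s,t)-\alpha))$. By the claim, $A(\alpha)$ is the component of $s$ in the graph on $\{s'\mid(s',t)\text{ is a route}\}$ in which $s'$ and $s''$ are adjacent when
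$$w_3(s',t)+w_3(s'',t)-2w_3(s,t)+2\alpha<w_2(s',s'').\tag{4.2}$$
Likewise, $B(\alpha)$ is the component of $t$ in the graph on $\{t'\mid(s,t')\text{ is a route}\}$ in which $t'$ and $t''$ are adjacent when
$$w_3(s,t')+w_3(s,t'')-2\alpha<w_2(t',t'').\tag{4.3}$$
As $\alpha$ decreases, $A(\alpha)$ grows and $B(\alpha)$ shrinks. This proves (1) for $\mathcal R_0$. The two graphs change at only $O(|T|^2)$ values of $\alpha$, so $\mathcal R_0$ can be computed in polynomial time.

Now let $(s,t')$ and $(s',t)$ be clashing routes. By Lemma 2.2, $(s,t)$ is a route. Consider (4.2) with $s''=s$ and (4.3) with $t''=t$. Their left-hand sides add up to $w_3(s',t)+w_3(s,t')$, which is smaller than the sum of their right-hand sides. So both inequalities hold for some $\alpha$, and then $A(\alpha)\times B(\alpha)$ contains the two routes. This proves (2).

Finally, let $\mathcal R$ consist of $\mathcal R_0$ and all nonempty sets $R_s$ and $R^t$. By (4.1), property (1) is preserved. □

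Let $D$ be the Hasse diagram of $(\mathcal R,\preceq)$. It has an arc $(R,R')$ when $R\prec R'$ and no member lies strictly between them, and it is acyclic. For such an arc, with $R=A\times B$ and $R'=A'\times B'$, we have
$$\alpha_{R'}(s)-\alpha_R(s)=\beta_R(t)-\beta_{R'}(t)\quad\text{for all }s\in A,\ t\in B'.$$
This number therefore depends on neither $s$ nor $t$. We denote it by $h(R,R')$.

For $T=\{s,t\}$ and hop limit 3, the digraph $D$ consists of two isolated nodes $\{(s,t)\}$ and $\{(t,s)\}$. They correspond to the two arcs used in [1].

**Lemma 4.2.** *(1) Let $R_s$ and $R^t$ be nonempty. Then $D$ has a dipath from $R_s$ to $R^t$ if and only if $(s,t)$ is a route. This dipath $D_{st}$ is unique, its nodes are the members of $\mathcal R$ containing $(s,t)$, and*
$$\alpha_{R_s}(s)+h(D_{st})+\beta_{R^t}(t)=w_3(s,t).$$

*(2) If any two of three given routes lie in a common member of $\mathcal R$, then all three do.*

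**Proof.** (1) The dipaths from $R_s$ to $R^t$ are the maximal chains of the interval between them. By (4.1), this interval consists of the members containing $(s,t)$. It is nonempty exactly when $(s,t)$ is a route, and it is a chain by Lemma 4.1(1). The sum $h(D_{st})$ of the values of $h$ along it telescopes to $\alpha_{R^t}(s)-\alpha_{R_s}(s)$.

(2) Let $R_{ij}$ be a member containing the $i$th and $j$th routes. By Lemma 4.1(1), these three members form a chain, say $R_{13}\preceq R_{12}\preceq R_{23}$. The third route lies in $R_{13}$ and $R_{23}$. By (4.1) it lies in $R_{12}$. □

### 4.3. Graph transformation

Orient the inner edges of $G$ arbitrarily. The route of an admissible path of length 3 is the pair of its ends, read in the direction of its middle edge.

A *port* is a pair $(e,s)$, where the terminal $s$ is an end of the edge $e$. If the other end of $e$ is an inner node $u$, we call it an *$s$-port at $u$*. We define an undirected graph $\tilde G$. Its nodes are the ports, together with two nodes $(e,R)^-$ and $(e,R)^+$ for every inner edge $e$ and every $R\in\mathcal R$. Its edges and their prices are as follows, edges of infinite price being omitted.

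(i) The two ports of an edge $st$, with $s,t\in T$, are joined at price $w_1(s,t)$.

(ii) An $s$-port and a $t$-port at the same inner node are joined at price $w_2(s,t)$.

(iii) For every inner edge $e$, oriented from $u$ to $v$:

- each $s$-port at $u$ with $R_s\neq\emptyset$ is joined to $(e,R_s)^-$ by an *entry edge* of price $\alpha_{R_s}(s)$;
- each $t$-port at $v$ with $R^t\neq\emptyset$ is joined to $(e,R^t)^+$ at price $\beta_{R^t}(t)$;
- for each arc $(R,R')$ of $D$, the node $(e,R)^+$ is joined to $(e,R')^-$ at price $h(R,R')$;
- for each $R\in\mathcal R$, the nodes $(e,R)^-$ and $(e,R)^+$ are joined by an *idle edge* of price 0.

On the edges of $\tilde G$, consider the system
$$z\ge0,\qquad z(\delta(\pi))\le1\ \text{ for all ports }\pi,\qquad z(\delta(v))=1\ \text{ for all other nodes }v.\tag{4.4}$$
The *price* of $z$ is its scalar product with the above prices, and its *value* is $\frac12\sum_\pi z(\delta(\pi))$. Its *load* $\bar z\in\mathbb R^E$ is defined as follows. If $e$ has a port $\pi$, then $\bar z(e)=z(\delta(\pi))$. If $e$ is inner, then $\bar z(e)$ is the sum of $z$ over the entry edges of $e$. Let $Z$ be the polytope given by (4.4), and $Z_k$ the set of its points of value $k$.

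A vector $y\in\mathbb R_+^{\mathcal P}$ is a *weak packing* if

- $\bar y(e)\le1$ for every edge $e$ which is not inner, and
- for every inner edge $e$ and every $R\in\mathcal R$, the paths with middle edge $e$ and route in $R$ have total weight at most 1.

Every packing is a weak packing.

**Lemma 4.3.** *For every weak packing there is a point of $Z$ with the same value, price and load, and conversely. In both directions, if the given vector is $1/r$-integral for a positive integer $r$, the other can be chosen $1/r$-integral.*

**Proof.** The edges of types (i) and (ii) represent the admissible paths of lengths 1 and 2.

Fix an inner edge $e$, oriented from $u$ to $v$. Read the values of $z$ on its edges of type (iii), other than the idle ones, as a flow from the ports at $u$ through $D$ to the ports at $v$. The equations at $(e,R)^-$ and $(e,R)^+$ say that the flow entering $R$ and the flow leaving $R$ both equal 1 minus the value of the idle edge. So they describe exactly the flows with capacity 1 on the nodes of $D$.

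As $D$ is acyclic, such a flow decomposes into paths from port to port, with $1/r$-integral weights if the flow is $1/r$-integral. By Lemma 4.2(1), these paths correspond bijectively to the admissible paths with middle edge $e$, and have the same prices. A path passes through $R$ exactly when its route lies in $R$. Both directions follow. □

**Lemma 4.4.** *Let $r\in\{1,2\}$, and let $y$ be a $1/r$-integral weak packing. One can find in polynomial time a $1/r$-integral packing of the same value, whose price and loads are at most those of $y$.*

**Proof.** Regard $ry$ as a list of paths. Suppose that an inner edge $e$, oriented from $u$ to $v$, lies on $r+1$ paths of the list. No member of $\mathcal R$ contains all their routes. Hence two of these routes, say $(s,t)$ and $(s',t')$, lie in no common member. This is immediate for $r=1$, and follows from Lemma 4.2(2) for $r=2$.

By Lemma 4.1(2) the two routes do not clash, so
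$$w_2(s,s')+w_2(t,t')\le w_3(s,t)+w_3(s',t')<+\infty.$$
Replace the paths $(s,u,v,t)$ and $(s',u,v,t')$ by the admissible paths $(s,u,s')$ and $(t,v,t')$, formed with the same four end edges. The result is a weak packing of the same value, and neither the price nor any load has increased. The number of paths of length 3 has decreased. Repeating this step therefore gives a packing. □

**Lemma 4.5.** *(1) The polytopes $Z$ and $Z_k$ are half-integral.*

*(2) The convex hull of the integer points of $Z_k$ is obtained by adding the blossom inequalities of $\tilde G$.*

*(3) If $H(w)$ is bipartite, then $\tilde G$ is bipartite, and $Z$ and $Z_k$ are integral.*

**Proof.** (1) The polytope $Z$ is a face of a polytope as in Theorem 4.1(3). Let $m$ be the number of ports. Add a node adjacent to all ports, whose edges carry the slacks $1-z(\delta(\pi))$. Then $z$ has value $k$ if and only if the degree of the new node is $m-2k$. So $Z_k$ can also be identified with such a face.

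(2) On $Z$, the sum of the components of $z$ exceeds its value by the number of idle edges. So the polytope in question is a face of the intersection of the matching polytope with an integer cardinality hyperplane. It is integral by Theorem 4.1.

(3) Colour $H(w)$ with two colours. Routes are edges of $H(w)$. Hence, in a rectangle $R=A\times B$, all of $A$ has one colour and all of $B$ has the other. Comparable rectangles are coloured in the same way. Give each port at an inner node the colour of its terminal, give $(e,R)^+$ the colour of $A$, and give $(e,R)^-$ the colour of $B$. Every edge of type (ii) or (iii) then has ends of different colours, and the edges of type (i) are isolated. Integrality follows from (2) and Theorem 4.1(1). □

### 4.4. The problem and its relaxation

These lemmas, together with Theorem 3.1, give the classification.

**Theorem 4.2.** *Let $w$ be a tariff.*

*(1) If $w$ is tame, then kHPP$(w)$ can be solved in polynomial time, even when $T$ and $w$ are part of the input. Moreover, every feasible instance of (2.1) has a half-integral optimal solution.*

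*(2) If $w$ is not tame, then kHPP$(w)$ is NP-hard, and there is no positive integer $r$ such that every feasible instance of (2.1) has a $1/r$-integral optimal solution.*

*(3) Every feasible instance of (2.1) has an integral optimal solution if and only if $w$ is tame and $H(w)$ is bipartite.*

**Proof.** (1) An edge of negative cost always has $x(e)=1$ at the optimum, and can then be treated as having cost 0. So we may assume $c\ge0$ and $x=\bar y$. On $Z_k$, take as objective the price of $z$ plus $c^{\top}\bar z$, which is linear in $z$.

By Lemmas 4.3 and 4.4 with $r=1$, an optimal integer point of $Z_k$ yields an optimal solution of kHPP$(w)$. The integer points of $Z_k$ are the matchings of $\tilde G$ that cover exactly $2k$ of the $m$ ports and all other nodes. If $m<2k$ there are none. Otherwise, add $m-2k$ nodes joined to all ports at cost 0. This gives a minimum cost perfect matching problem of polynomial size.

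By Lemma 4.3, the minimum over $Z_k$ is at most the optimum of (2.1). By Lemma 4.5(1), it is attained at a half-integral point. Lemmas 4.3 and 4.4 with $r=2$ turn this point into a half-integral solution of (2.1) of no greater cost.

(2) This follows from Theorem 3.1.

(3) *Sufficiency.* Repeat the last argument with $r=1$, using Lemma 4.5(3).

*Necessity.* By (2), the tariff is tame. Suppose that $H(w)$ has a cycle of length $2q+1$. Let $G$ have two inner nodes, each joined by one edge to each terminal of this cycle, and no other edges. At each inner node, give weight $1/2$ to the $2q+1$ paths between consecutive terminals of the cycle. This is a packing of value $k=2q+1$. But each inner node lies on at most $q$ edge-disjoint $T$-paths, so there is no integer solution. □

Lemma 2.1 now gives the following.

**Corollary 4.1.** *Let $w$ be given by fixed hop limits.*

*(1) If every pair of terminals has limit 2 or 3, then kHPP$(w)$ is polynomial.*

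*(2) If every limit is 0 or 3, then kHPP$(w)$ is polynomial when the pairs with limit 3 form a complete multipartite graph, apart from isolated nodes. It is NP-hard otherwise.*

*(3) If some limit is at least 4, then kHPP$(w)$ is NP-hard.*

### 4.5. The polytope

We now turn to flat tariffs.

**Theorem 4.3.** *Let $w$ be flat and tame.*

*(1) A vector $x$ belongs to $\mathrm{kHPP}(G,w)$ if and only if $\bar z\le x\le1$ for some $z\in Z_k$ satisfying the blossom inequalities of $\tilde G$.*

*(2) Both $P_k(G,w)$ and $Q(G,w)$ are half-integral. In particular, inequalities (2.2) have coefficients in $\{0,\frac12,1\}$.*

*(3) If $H(w)$ is bipartite, then $Q(G,w)$ is integral and $P_k(G,w)=\mathrm{kHPP}(G,w)$.*

**Proof.** (1) The vectors $x$ in question form a convex set. By Lemma 4.3, it contains the incidence vectors of the solutions.

Conversely, let $x$ and $z$ be as stated. By Lemma 4.5(2), $z$ is a convex combination $\sum_i\lambda_iz_i$ of integer points of $Z_k$. Lemmas 4.3 and 4.4 give solutions $F_i$ with $x^{F_i}\le\bar z_i$. Thus $\sum_i\lambda_ix^{F_i}\le x\le1$. Since every superset of a solution is a solution, $x$ belongs to $\mathrm{kHPP}(G,w)$.

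(2) and (3). Let $r=1$ if $H(w)$ is bipartite, and $r=2$ otherwise. Each extreme point $x$ of $P_k(G,w)$ is the unique minimizer of some rational cost vector. By Theorem 4.2, it extends to a $1/r$-integral solution $(x,y)$ of (2.1). This proves the statements on $P_k(G,w)$.

An integer function $b^{\top}a$ is bounded below on $Q(G,w)$ only if $b\ge0$. For such a $b$, let $G_b$ be obtained by replacing each edge $e$ by $b(e)$ parallel edges. By duality, $\min\{b^{\top}a\mid a\in Q(G,w)\}$ is the maximum value of a packing in $G_b$. By Lemmas 4.3–4.5, applied to the polytope $Z$ of $G_b$, this maximum is attained by a $1/r$-integral packing. It is therefore a multiple of $1/r$. By the criterion recalled in Section 4.1, $rQ(G,w)$ is integral. □

**Theorem 4.4.** *Let $w$ be flat. The cut inequalities (2.4) and the trivial inequalities (2.3) describe $\mathrm{kHPP}(G,w)$ for all $G$ and $k$ if and only if $w$ is tame and $H(w)$ is bipartite.*

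**Proof.** *Sufficiency.* By Theorem 4.3(3), the polytope is given by (2.2) and (2.3), and each inequality (2.2) is a cut inequality.

*Necessity.* The polytope given by (2.3) and (2.4) contains $P_k(G,w)$, which contains $\mathrm{kHPP}(G,w)$. If $w$ is not tame, the second inclusion is strict for the instances of Theorem 3.1(2). If $H(w)$ is not bipartite, it is strict for the instance in the proof of Theorem 4.2(3). □

For two terminals and hop limit 3, Theorem 4.4 gives the main result of [1]. The flow formulation of [1] has polynomial size. The last theorem says when some formulation of polynomial size exists.

**Theorem 4.5.** *Let $w$ be a fixed flat tariff. The polytopes $\mathrm{kHPP}(G,w)$ have extended formulations of size polynomial in $|E|$, for all $G$ and $k$, if and only if $w$ is tame and every route lies in a bipartite component of $H(w)$.*

**Proof.** *Sufficiency.* Let $T'$ be the set of terminals in the nonbipartite components of $H(w)$. For an inner node $u$, let $\tilde G_u$ be the subgraph of $\tilde G$ induced by the $s$-ports at $u$ with $s\in T'$. No route meets $T'$, so $\tilde G_u$ is a union of components of $\tilde G$. The colouring of Lemma 4.5(3) shows that the part of $\tilde G$ outside these subgraphs is bipartite. The matching polytope of $\tilde G$ is thus the product of a bipartite matching polytope and the matching polytopes of the graphs $\tilde G_u$.

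Apart from membership in this product, the system of Theorem 4.3(1) involves the edges of $\tilde G_u$ only through the degrees $z(\delta(\pi))$. So it suffices to describe the convex hull of the incidence vectors of the port sets that are exactly covered by a matching of $\tilde G_u$. Whether a set has this property depends only on its number of $s$-ports for each $s\in T'$. There are at most $(|E|+1)^{|T|}$ choices for these numbers. For each choice, the convex hull is given by bounds and $|T'|$ equations. Balas' formulation [21] for the convex hull of a union of polytopes has size polynomial in the total size of their descriptions, and the claim follows.

*Necessity.* Suppose first that $w$ is not tame. Apply Lemma 3.2 to the literal system with one variable for each edge of $K_n$ and the constraints $\xi(\delta(v))\le1$. The inequality $x(E_0)\ge k$ is valid for $\mathrm{kHPP}(G,w)$. By Lemmas 3.1 and 3.2, the face it defines projects, on the coordinates $f_j$, onto the matching polytope of $K_n$.

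Suppose next that $w$ is tame and that a route $(s,t)$ lies in a nonbipartite component of $H(w)$. Then $H(w)$ has a closed walk $t_1,\dots,t_{2q+1}$ of odd length through $s$ and $t$. Let the inner nodes and edges of $G$ form $K_n$, with $n$ even. For each $i$, join each inner node to $t_i$ by a new edge. Take $k=n(2q+1)/2$.

Any $k$ edge-disjoint admissible paths use all the edges at the terminals. By parity, every inner node then lies on one of these paths that has length 3. So $x(E(K_n))\ge n/2$ is valid, and the inner edges of a solution satisfying it with equality form a perfect matching.

Conversely, given a perfect matching of $K_n$, take a path $(s,u,v,t)$ for each of its edges $uv$. At each inner node, the $2q$ remaining edges to $T$ correspond to consecutive terms of the closed walk. They pair up into $q$ admissible paths of length 2. Hence the face $x(E(K_n))=n/2$ projects onto the perfect matching polytope of $K_n$.

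In both cases $G$ has $O(n^2)$ edges, while by [20] every extended formulation has size $2^{\Omega(n)}$. □

## 5. Concluding remarks

We have shown that the exchange behind the transformation of [1] is, unless P = NP, the only source of tractability for the $k$ edge-disjoint hop-constrained $T$-paths problem with a fixed tariff. Tame tariffs give a matching problem with a half-integral relaxation. All other tariffs give NP-hard problems with unbounded denominators.

Three terminals with common hop limit 3 already separate the properties that hold together in [1]. The problem is polynomial, but the cut inequalities do not describe its polytope, and no extended formulation has polynomial size.

For a tame tariff, one may also prescribe the number $k_s$ of paths ending at each terminal $s$. In the proof of Theorem 4.2(1), it suffices to add $|\delta(s)|-k_s$ nodes joined to the ports of $s$ only, since the exchange of Lemma 4.4 preserves these numbers. With three terminals, this amounts to prescribing the number of paths for each pair.

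Our results assume that the allowed lengths are bounded and that paths do not pass through terminals. It would be interesting to have a classification without these assumptions, and to find strong classes of facets by projecting the blossom inequalities of Theorem 4.3.
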